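\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\rint}{rint}

\title{Lur'e dynamical systems with state-dependent set-valued feedback:\\ an exact existence criterion for solid moving sets\\ or symmetric feedthrough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

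\begin{abstract}
We consider the Lur'e system $\dot x=f(t,x)+B\lambda$, $\lambda\in-N_{K(t,x)}(Cx+D\lambda)$. The function $f$ is continuous with linear growth, and the closed convex set $K(t,x)$ is Lipschitz for the Hausdorff distance, with constant $L$ in the state. We prove that a local strong solution exists for all such data with solid sets (non-empty interior) and all admissible initial points if and only if $D$ is positive semidefinite and $\la CB\nu,\nu\ra>L\|\nu\|\|B\nu\|$ for every non-zero $\nu\in\ker(D+D^T)$. When $D$ is symmetric, the same condition characterizes global existence, and the sets need not be solid. For positive semidefinite $D$ and solid compact sets, global existence is characterized by the inequality on $\ker D$. These results use no passivity, range or qualification condition. An example shows that the criterion does not give global existence when $D$ is non-symmetric and the sets are not solid. We also recover the existence theorem of B.~K.~Le with an improved constant, and apply the criterion to time-varying systems with errors in data.
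\end{abstract}

\section{Introduction}

A set-valued Lur'e system couples a differential equation with a multivalued relation between its input and its output. Complementarity systems, relay systems and sweeping processes all have this form; see the survey \cite{BT}. Their well-posedness is usually derived from passivity, which turns the closed loop into a Lipschitz perturbation of a maximal monotone differential inclusion \cite{BG,CS,TBP}.

This paper concerns feedbacks given by the normal cone to a convex set that moves with the time and the state. The data are matrices $B\in\R^{n\times m}$, $C\in\R^{m\times n}$, $D\in\R^{m\times m}$, a function $f:[0,+\infty)\times\R^n\to\R^n$, and a mapping $K:[0,+\infty)\times\R^n\rightrightarrows\R^m$ with non-empty closed convex values. A (strong) solution is a locally absolutely continuous function $x(\cdot)$ such that, for almost every $t$ and some $\lambda(t),y(t)\in\R^m$,
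\[
(\mathcal S)\qquad
\begin{cases}
\dot x(t)=f(t,x(t))+B\lambda(t),\\
y(t)=Cx(t)+D\lambda(t),\\
\lambda(t)\in-N_{K(t,x(t))}(y(t)),\\
x(0)=x_0.
\end{cases}
\]
The point $x_0$ is \emph{admissible} if $(N_{K(0,x_0)}^{-1}+D)^{-1}Cx_0\neq\emptyset$.

Tanwani, Brogliato and Prieur \cite{TBP} treated sets that depend on the time only. Le \cite[Theorem 1]{Le} allowed state dependence and obtained a Lipschitz solution from every admissible point, under the following hypotheses.
\begin{itemize}
\item[(A1)] $K\cap\rge C$ has non-empty values and is Lipschitz for the Hausdorff distance, with constant $L$ in the state.
\item[(A2)] $D$ is positive semidefinite, $\rge D\subset\rge C$, and $PB=C^T$ on $\ker(D+D^T)$ for a symmetric positive definite matrix $P$.
\item[(A3)] Every non-empty set of the form $(N_{K(t,x)}^{-1}+D)^{-1}Cx'$ meets $\rge(D+D^T)$.
\item[(A4)] $\rge C$ meets $\rint\rge(N_{K(t,x)}^{-1}+D)$ for all $(t,x)$.
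\item[(A5)] $f$ is continuous in the time and Lipschitz in the state.
\end{itemize}
The proof also requires $L<c_2/\|C\|$ in coordinates where $P=I$, with $c_2$ the smallest positive eigenvalue of $CC^T$. For $B=C=I$ and $D=0$ this is the condition $L<1$ of Kunze and Monteiro Marques for state-dependent sweeping processes \cite{KM}.

Later work has developed the maximal monotone approach. Le \cite{Le2} considers state-dependent maximal monotone operators that are contractive in the state for Vladimirov's pseudo-distance; see also Tolstonogov \cite{To}. Camlibel, Iannelli and Tanwani \cite{CIT} dispense with the pseudo-distance in the time-dependent case. Both \cite{Le2} and \cite{CIT} reach Lur'e systems through passivity and assume a growth bound on the element of least norm. That bound, like (A3), fails already when $K$ is a fixed disc (Example \ref{ex:disc}). Existence results in which positive definiteness of $CB$ replaces passivity are known for differential variational inequalities without feedthrough; see \cite{St}.

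We show that existence is governed by the function
\[
q_L(\nu):=\la CB\nu,\nu\ra-L\|\nu\|\,\|B\nu\|,\qquad\nu\in\R^m.
\]
Let $f$ range over the continuous functions with linear growth, $K$ over the Lipschitz moving sets with state constant $L$, and $x_0$ over the admissible points. Theorem \ref{th:exact} states that, for arbitrary matrices $B,C,D$, the condition
\begin{equation}\label{H}
D\text{ is positive semidefinite},\qquad q_L(\nu)>0\quad\text{for all }\nu\in\ker(D+D^T)\setminus\{0\}
\end{equation}
is necessary and sufficient for local existence for all solid $K$. If $D$ is symmetric, it is necessary and sufficient for global existence for all $K$. For positive semidefinite $D$, the theorem also gives the exact condition for solid sets with any prescribed recession cone. Apart from the semidefiniteness of $D$, nothing in (A2)--(A4) is assumed.

Sufficiency follows from Theorems \ref{th:exist} and \ref{th:sym}. The first needs Lipschitz continuity only for the closed domain of the feedback operator, together with either constant dimension of this domain or a local bound on the least-norm multiplier. It contains Le's theorem, with $c_2/\|C\|$ replaced by a constant that is at least $\sqrt{c_2}$ (Corollary \ref{cor:Le}). For non-symmetric $D$ and sets that are not solid, \eqref{H} does not imply global existence (Example \ref{ex:thin}). We have no exact criterion for that class.

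Section \ref{s2} fixes the notation and proves two geometric lemmas. Section \ref{s3} contains the existence theorems and their converse. Section \ref{s4} treats errors in data, and Section \ref{s5} concludes.

\section{Notation and mathematical background}\label{s2}

We write $\la\cdot,\cdot\ra$, $\|\cdot\|$ and $\ball$ for the Euclidean product, norm and closed unit ball. For a non-empty closed convex set $S$, the symbols $d(z,S)$, $\proj(z;S)$ and $N_S(z)$ stand for the distance, the projection and the normal cone, the last being empty if $z\notin S$. The set $S$ is \emph{solid} if it has non-empty interior. Its recession cone is $R=\{v:S+v\subset S\}$, and all its normal vectors lie in the polar cone $R^\circ$. Two closed convex sets at finite Hausdorff distance $d_H$ have the same recession cone and satisfy
\begin{equation}\label{projcont}
\|\proj(u;S_1)-\proj(u;S_2)\|^2\le\big(d(u,S_1)+d(u,S_2)\big)\,d_H(S_1,S_2).
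\end{equation}

Put $E:=\ker(D+D^T)$. The matrix $D$ is positive semidefinite if $\la D\nu,\nu\ra\ge0$ for all $\nu$; symmetry is not required. In that case
\[
E=\{\nu:\la D\nu,\nu\ra=0\},\qquad\ker D=\ker D^T\subset E,
\]
and there is $c_1>0$ with $\la D\nu,\nu\ra\ge c_1\|\nu\|^2$ on $E^\perp=\rge(D+D^T)$.

We say that $q_L$ is \emph{positive on} a closed cone $\Gamma$ if $q_L>0$ on $\Gamma\setminus\{0\}$. By compactness, this means that $q_L(\nu)\ge c\|\nu\|^2$ on $\Gamma$ for some $c>0$. Points of $[0,+\infty)\times\R^n$ are written $p=(t,x)$.

\begin{definition}
A mapping $S$ on $[0,+\infty)\times\R^n$ with non-empty closed convex values is \emph{$(\ell,L)$-Lipschitz} if
\[
d_H(S(t_1,x_1),S(t_2,x_2))\le\ell|t_1-t_2|+L\|x_1-x_2\|\quad\text{for all }(t_1,x_1),(t_2,x_2).
\]
\end{definition}

\begin{proposition}[{\cite[Chapter II]{Br}}]\label{prop:mm}
Let $F:\R^m\rightrightarrows\R^m$ be maximal monotone and $\eps>0$.
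\begin{itemize}
\item[(a)] $F^{-1}$ is maximal monotone, and so is $F+D$ for positive semidefinite $D$.
\item[(b)] $F$ has closed graph, and $F(z)$ has a least-norm element $F^0(z)$ for $z\in\dom F$.
\item[(c)] The resolvent $J^\eps=(I+\eps F)^{-1}$ is single-valued and defined everywhere. The Yosida approximation $F^\eps=(I-J^\eps)/\eps=(F^{-1}+\eps I)^{-1}$ is $1/\eps$-Lipschitz, and $F^\eps(z)\in F(J^\eps z)$.
\item[(d)] $\overline{\dom F}$ is convex, and $J^\eps z\to\proj(z;\overline{\dom F})$ as $\eps\to0$.
\end{itemize}
\end{proposition}

The next lemma describes the constraint that the feedback places on $Cx$. When $S$ is an orthant, it corresponds to the classical solvability criterion for monotone linear complementarity problems.

\begin{lemma}\label{lem:dom}
Let $D$ be positive semidefinite, let $S\subset\R^m$ be a non-empty closed convex set with recession cone $R$, and put $F=(N_S^{-1}+D)^{-1}$. Then $S\subset\dom F$ and $\overline{\dom F}=\overline{S+DR^\circ}$. Every normal vector to this set belongs to
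\[
\Gamma_R:=\{\nu\in R^\circ:\ D^T\nu\in R\},
\]
and $\Gamma_R\subset E$.
\end{lemma}

\begin{proof}
The operator $F$ is maximal monotone, and $\mu\in F(z)$ means $\mu\in N_S(z-D\mu)$. Hence $S\subset\dom F\subset S+DR^\circ$.

Take $z\in\overline{S+DR^\circ}$. Put $\nu=z-\proj(z;\overline{\dom F})$, $\mu_\eps=F^\eps(z)$ and $y_\eps=J^\eps z-D\mu_\eps\in S$. As $\eps\to0$ we have $\eps\mu_\eps\to\nu$ and $\eps y_\eps\to-D\nu$, so $-D\nu\in R$. Since $\mu_\eps\in N_S(y_\eps)$,
\[
\la\mu_\eps,k\ra\le\la\mu_\eps,J^\eps z\ra-\la D\mu_\eps,\mu_\eps\ra\qquad(k\in S).
\]
Multiplying by $\eps^2$ and passing to the limit gives $\nu\in E$, hence $D^T\nu=-D\nu\in R$. Dropping the last term and multiplying by $\eps$ gives $\la\nu,k\ra\le\la\nu,z\ra-\|\nu\|^2$. Also $\la\nu,D\eta\ra\le0$ for $\eta\in R^\circ$. Therefore $\la\nu,w\ra\le\la\nu,z\ra-\|\nu\|^2$ for every $w\in\overline{S+DR^\circ}$, and the choice $w=z$ yields $\nu=0$.

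The set $\overline{S+DR^\circ}$ is mapped into itself by translations from $R$ and from $DR^\circ$, so its normals lie in $\Gamma_R$. Finally, $\nu\in\Gamma_R$ implies $\la\nu,D^T\nu\ra\le0$, and so $\nu\in E$.
\end{proof}

In particular, $\Gamma_{\{0\}}=\ker D$, and $\Gamma_R=R^\circ\cap\ker D$ if $D$ is symmetric.

\begin{lemma}\label{lem:chain}
Let $S$ be $(\ell,L)$-Lipschitz and let $p(s)=(t(s),x(s))$ be a locally Lipschitz curve with $t(\cdot)$ non-decreasing. Then $\delta(s):=d(Cx(s),S(p(s)))$ is locally Lipschitz, and:
\begin{itemize}
\item[(a)] almost everywhere on $\{\delta>0\}$, with $\xi=(Cx-\proj(Cx;S(p)))/\delta$,
\[
\delta'\le\la\xi,Cx'\ra+\ell t'+L\|x'\|;
\]
\item[(b)] if $\delta\equiv0$, then for almost every $s$ and every $\nu\in N_{S(p(s))}(Cx(s))$,
\[
-\la\nu,Cx'(s)\ra\le\|\nu\|\big(\ell t'(s)+L\|x'(s)\|\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The first claim is immediate. Put $\omega(h)=\ell|t(s+h)-t(s)|+L\|x(s+h)-x(s)\|$. We have
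\[
\delta(s+h)\le d(Cx(s+h),S(p(s)))+\omega(h).
\]
If $\delta(s)>0$, the function $d(\cdot,S(p(s)))$ is differentiable at $Cx(s)$ with gradient $\xi$. Letting $h\downarrow0$ gives (a). In case (b), the point $Cx(s-h)$ is within $\omega(-h)$ of $S(p(s))$, so $\la\nu,Cx(s-h)-Cx(s)\ra\le\|\nu\|\,\omega(-h)$. Divide by $h$ and let $h\downarrow0$.
\end{proof}

\section{Main results}\label{s3}

Define
\[
\Phi_p:=(N_{K(p)}^{-1}+D)^{-1},\qquad\Omega(p):=\overline{\dom\Phi_p}.
\]
In terms of the multiplier $\mu=-\lambda$, problem $(\mathcal S)$ reads
\begin{equation}\label{incl}
\dot x(t)=f(t,x(t))-B\mu(t),\qquad\mu(t)\in\Phi_{t,x(t)}(Cx(t))\quad\text{a.e.},\qquad x(0)=x_0.
\end{equation}
We denote by $J_p^\eps$, $\Phi_p^\eps$ and $\Phi_p^0$ the resolvent, the Yosida approximation and the least-norm selection of $\Phi_p$. Passing from $\Phi_p$ to $\Phi_p^\eps$ amounts to replacing $D$ by $D+\eps I$. The general existence theorem uses four assumptions.

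\begin{assumption}\label{a1}
The function $f$ is continuous. For each $T>0$ there is $\alpha_T$ such that $\|f(t,x)\|\le\alpha_T(1+\|x\|)$ on $[0,T]\times\R^n$.
\end{assumption}

\begin{assumption}\label{a2}
The matrix $D$ is positive semidefinite, and $p\mapsto\proj(u;K(p))$ is continuous for each $u\in\R^m$.
\end{assumption}

\begin{assumption}\label{a3}
The mapping $\Omega$ is $(\ell,L)$-Lipschitz, and $q_L$ is positive on a closed cone $\Gamma$ that contains all the cones $N_{\Omega(p)}(z)$.
\end{assumption}

\begin{assumption}\label{a4}
At least one of the following holds:
\begin{itemize}
\item[(a)] the dimension of $\Omega(p)$ does not depend on $p$;
\item[(b)] there is a continuous function $g$ on $[0,+\infty)\times\R^n\times\R^m$ such that $\|\Phi_p^0(z)\|\le g(p,z)$ whenever $z\in\dom\Phi_p$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:check}
Let $D$ be positive semidefinite.

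(i) Suppose that $K$ is $(\ell,L)$-Lipschitz. Its values then have a common recession cone $R$, and Assumption \ref{a2} holds by \eqref{projcont}. By Lemma \ref{lem:dom}, $\Omega$ is $(\ell,L)$-Lipschitz. So Assumption \ref{a3} holds as soon as $q_L$ is positive on $\Gamma_R$, and in particular under \eqref{H}.

(ii) Assumption \ref{a4}(a) holds if the values of $K$ are solid, or if they are translates of one closed convex set.

(iii) If $K$ has compact values, then $\Omega=K+\rge D$. Assumptions \ref{a3} and \ref{a4}(a) then involve only the projection of $K$ onto $\ker D$. The set $K$ itself need only be continuous.
\end{remark}

We prepare the proof with three lemmas. Put
\[
b(p,u):=u-\proj(u;K(p)),\qquad a(p,u):=\proj(u;K(p))+Db(p,u).
\]
Under Assumption \ref{a2} these functions are jointly continuous. Since $\mu\in N_{K(p)}(y)$ is equivalent to $y=\proj(y+\mu;K(p))$, the graph of $\Phi_p$ is
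\begin{equation}\label{graph}
\{(a(p,u),b(p,u)):u\in\R^m\}.
\end{equation}

\begin{lemma}\label{lem:cont}
Let Assumption \ref{a2} hold.
\begin{itemize}
\item[(a)] For each $\eps>0$, the function $(p,z)\mapsto\Phi_p^\eps(z)$ is continuous.
\item[(b)] If $\Omega$ is $(\ell,L)$-Lipschitz, $p_j\to p$, $z_j\to z$ and $\eps_j\to0$, then $J_{p_j}^{\eps_j}z_j\to\proj(z;\Omega(p))$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(p_j,z_j)\to(p,z)$. For a given $u$, write $a_j=a(p_j,u)$ and $b_j=b(p_j,u)$.

(a) Choose $u$ with $a(p,u)=J_p^\eps z$ and $b(p,u)=\Phi_p^\eps(z)$. Then $b_j=\Phi_{p_j}^\eps(a_j+\eps b_j)$, so
\[
\|\Phi_{p_j}^\eps(z_j)-b_j\|\le\eps^{-1}\|z_j-a_j-\eps b_j\|\to0,
\]
while $b_j\to\Phi_p^\eps(z)$.

(b) Put $\zeta_j=J_{p_j}^{\eps_j}z_j\in\Omega(p_j)$. For every $u$, monotonicity gives $\la z_j-\zeta_j-\eps_jb_j,\zeta_j-a_j\ra\ge0$. Thus $(\zeta_j)$ is bounded. Each cluster point $\zeta$ belongs to $\Omega(p)$ and satisfies $\la z-\zeta,\zeta-w\ra\ge0$ for all $w\in\dom\Phi_p$. Hence $\zeta=\proj(z;\Omega(p))$.
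\end{proof}

\begin{lemma}\label{lem:closed}
Let Assumption \ref{a2} hold. On a compact interval, let continuous curves $p_j$ converge uniformly to $p$, let $\zeta_j\to z$ strongly in $L^2$, and let $(\tau_j,\nu_j)\to(\tau,\nu)$ weakly in $L^2$. Suppose that $\tau_j>0$ and $\nu_j/\tau_j\in\Phi_{p_j}(\zeta_j)$ almost everywhere. Then, at almost every point:
\begin{itemize}
\item[(a)] if $\tau>0$, then $\nu/\tau\in\Phi_p(z)$;
\item[(b)] if $\tau=0$, then $\la\nu,w-z\ra\le0$ for all $w\in\Omega(p)$.
\end{itemize}
\end{lemma}

\begin{proof}
For fixed $u$ we have $\la\nu_j-\tau_jb(p_j,u),\zeta_j-a(p_j,u)\ra\ge0$. The first factor converges weakly in $L^2$ and the second strongly. Integrating over an arbitrary measurable set and passing to the limit, we find
\[
\la\nu-\tau b(p,u),z-a(p,u)\ra\ge0\quad\text{a.e.}
\]
Outside a single null set, this holds for a countable dense set of $u$, and so for all $u$. By \eqref{graph}, this gives (b), and (a) follows from the maximality of $\Phi_p$.
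\end{proof}

Under Assumption \ref{a4}(a) there is no pointwise bound on the multiplier. We therefore run the regularized system in the variable $s=t+\int\|\mu\|\,dt$:
\begin{equation}\label{reg}
t'=\tau,\qquad x'=\tau f(t,x)-B\nu,\qquad\text{where}\quad(\tau,\nu)=\frac{(1,\mu)}{1+\|\mu\|},\quad\mu=\Phi_{t,x}^\eps(Cx).
\end{equation}
The right-hand side is continuous, $0<t'\le1$, and $\|x'\|\le\|f(t,x)\|+\|B\|$. By Peano's theorem and Gronwall's inequality, \eqref{reg} has a solution on $[0,+\infty)$ from every initial point.

This kind of parametrization comes from the vanishing-viscosity method for rate-independent systems \cite{EM}. The next proof also adapts two tools from sweeping processes: the differential inequality for the distance to the moving set (see, e.g., \cite{NV}) and the interior-ball estimate (see \cite{MM}). Its point is that the time $t$ does not stop in the limit.

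\begin{lemma}\label{lem:key}
Let Assumptions \ref{a1}--\ref{a4} hold. Let $p_j=(t_j,x_j)$ solve \eqref{reg} on $[0,+\infty)$ with $\eps=\eps_j\to0$. Suppose that $p_j(0)\to(\bar t,\bar x)$ and $C\bar x\in\Omega(\bar t,\bar x)$. Then a subsequence converges locally uniformly to a locally Lipschitz curve $p=(t,x)$ with $Cx(s)\in\Omega(p(s))$ for all $s$. Moreover, there are measurable $\tau,\nu$ such that, almost everywhere,
\[
t'=\tau>0,\qquad x'=\tau f(p)-B\nu,\qquad\|\nu\|\le1,\qquad\nu/\tau\in\Phi_p(Cx).
\]
Under Assumption \ref{a4}(b) we also have
\begin{equation}\label{taubound}
1/\tau\le\kappa\big(1+\|f(p)\|+g(p,Cx)\big)\quad\text{a.e.},
\end{equation}
where $\kappa$ depends only on $B,C,\ell,L$ and $\Gamma$.
\end{lemma}

\begin{proof}
Let $\mu_j,\tau_j,\nu_j$ be the functions attached to $p_j$ by \eqref{reg}. On compact intervals the curves $p_j$ are uniformly bounded and equi-Lipschitz, and $\tau_j+\|\nu_j\|=1$. Along a subsequence, $p_j\to p$ locally uniformly and $(\tau_j,\nu_j)\to(\tau,\nu)$ weakly in $L^2_{\rm loc}$. Then $t'=\tau\ge0$, $x'=\tau f(p)-B\nu$ and $\|\nu\|\le1$. Put
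\[
z_j=Cx_j,\quad z=Cx,\quad\zeta_j=J_{p_j}^{\eps_j}z_j,\quad\delta_j=d(z_j,\Omega(p_j)),\quad\delta=d(z,\Omega(p)).
\]
Note that $\mu_j\in\Phi_{p_j}(\zeta_j)$ and that $\delta_j\to\delta$ locally uniformly.

\emph{Step 1: $\delta\equiv0$.} If $\delta(s)>0$, Lemma \ref{lem:cont}(b) gives
\[
\eps_j\mu_j(s)=z_j(s)-\zeta_j(s)\to z(s)-\proj(z(s);\Omega(p(s)))=\delta(s)\xi(s),
\]
with a unit vector $\xi(s)\in\Gamma$. Hence $\tau_j(s)\to0$ and $\nu_j(s)\to\xi(s)$. By dominated convergence, $\tau=0$ and $\nu=\xi$ almost everywhere on $\{\delta>0\}$. On that set, Lemma \ref{lem:chain}(a) gives $\delta'\le-q_L(\xi)<0$. Since $\delta(0)=0$, we conclude that $\delta\equiv0$. Applying Lemma \ref{lem:cont}(b) along convergent sequences $s_j\to s$, we see that $\zeta_j\to z$ locally uniformly.

\emph{Step 2: $\nu=0$ almost everywhere on $\{\tau=0\}$.} By Lemma \ref{lem:closed}, almost everywhere, $\nu/\tau\in\Phi_p(z)$ where $\tau>0$ and $\nu\in N_{\Omega(p)}(z)\subset\Gamma$ where $\tau=0$. In the second case $t'=0$ and $x'=-B\nu$, so Lemma \ref{lem:chain}(b) reads $q_L(\nu)\le0$. This forces $\nu=0$.

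It remains to show that $\tau$ and $\nu$ vanish together only on a null set.

\emph{Step 3: splitting the multiplier.} Let $\pi_j=\proj(z_j;\Omega(p_j))$ and write
\[
\mu_j=\eta_j+\rho_j,\qquad\eta_j=\frac{z_j-\pi_j}{\eps_j},\qquad\rho_j=\frac{\pi_j-\zeta_j}{\eps_j}.
\]
As $\zeta_j\in\Omega(p_j)$, we have $\la\eta_j,\rho_j\ra\ge0$, and so
\begin{equation}\label{rho}
\|\rho_j\|^2\le\la\mu_j,\rho_j\ra.
\end{equation}
Take $c>0$ with $q_L\ge c\|\cdot\|^2$ on $\Gamma$. Where $\delta_j>0$, the vector $\xi$ of Lemma \ref{lem:chain}(a) is $\eta_j/\|\eta_j\|\in\Gamma$. Inserting $x_j'=\tau_j(f(p_j)-B\rho_j-B\eta_j)$ in that lemma gives
\[
\delta_j'+c\,\tau_j\|\eta_j\|\le\tau_j\Big(\ell+(\|C\|+L)\big(\|f(p_j)\|+\|B\|\|\rho_j\|\big)\Big).
\]
This also holds almost everywhere on $\{\delta_j=0\}$, where $\delta_j'=0$ and $\eta_j=0$. Since $1\le\tau_j(1+\|\eta_j\|+\|\rho_j\|)$, there is a constant $\kappa$, depending only on $B,C,\ell,L,c$, with
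\[
1\le\kappa\,\tau_j\big(1+\|f(p_j)\|+\|\rho_j\|\big)-\delta_j'/c\quad\text{a.e.}
\]
Integrate over a compact interval $I$. Because $\delta_j\to0$, we obtain
\begin{equation}\label{length}
|I|\le\kappa\int_I\tau\,(1+\|f(p)\|)\,ds+\kappa\liminf_{j\to\infty}\int_I\tau_j\|\rho_j\|\,ds.
\end{equation}

\emph{Step 4: conclusion under Assumption \ref{a4}(b).} Each $\Phi_p$ has closed graph and $\Phi_p^0$ is bounded on bounded sets, so $\dom\Phi_p$ is closed. Monotonicity between the points $\zeta_j$ and $\pi_j$ gives $\la\mu_j,\rho_j\ra\le\la\Phi_{p_j}^0(\pi_j),\rho_j\ra$. With \eqref{rho}, this yields $\|\rho_j\|\le g(p_j,\pi_j)$. The right-hand side converges locally uniformly to $g(p,z)$. Since $I$ is arbitrary, \eqref{length} gives
\[
1\le\kappa\,\tau\big(1+\|f(p)\|+g(p,z)\big)\quad\text{a.e.}
\]
Hence $\tau>0$ almost everywhere and \eqref{taubound} holds.

\emph{Step 5: conclusion under Assumption \ref{a4}(a).} Let $k$ be the common dimension and fix $s_0\ge0$. By \eqref{graph}, there are $u_0,\dots,u_k$ such that the points $a_i(\tilde p):=a(\tilde p,u_i)$ are affinely independent at $\tilde p=p(s_0)$. They remain so on a compact neighbourhood $W$ of $p(s_0)$. For $\tilde p\in W$ they span the affine hull of $\Omega(\tilde p)$, since that hull has dimension $k$. Let $\bar a(\tilde p)$ be their barycentre. By compactness there is $r>0$ such that, for all $\tilde p\in W$, their convex hull contains the ball of that affine hull with centre $\bar a(\tilde p)$ and radius $r$.

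Choose a compact interval $I_0$, a neighbourhood of $s_0$ in $[0,+\infty)$, with $p_j(I_0)\subset W$ for large $j$. The vector $\rho_j$ is parallel to the affine hull of $\Omega(p_j)$. So, on $I_0$, the point $\bar a(p_j)+r\rho_j/\|\rho_j\|$ lies in the simplex whenever $\rho_j\ne0$. By \eqref{rho} and then by monotonicity,
\begin{align*}
r\|\rho_j\|&\le\max_i\la\mu_j,a_i(p_j)-\bar a(p_j)\ra\\
&\le\la\mu_j,\zeta_j-\bar a(p_j)\ra+\max_i\la b(p_j,u_i),a_i(p_j)-\zeta_j\ra.
\end{align*}
This is also true if $\rho_j=0$, because the first maximum is non-negative. The last maximum is bounded on $I_0$ by a constant $M$ independent of $j$. Multiplying by $\tau_j$, we get
\[
r\,\tau_j\|\rho_j\|\le\la\nu_j,\zeta_j-\bar a(p_j)\ra+M\tau_j.
\]
The right-hand side converges weakly in $L^2(I_0)$ to $\la\nu,z-\bar a(p)\ra+M\tau$. Applying \eqref{length} to all $I\subset I_0$, we find $M'$ with $1\le M'(\tau+\|\nu\|)$ almost everywhere on $I_0$. By Step 2, $\tau>0$ almost everywhere on $I_0$. As $s_0$ was arbitrary, the proof is complete.
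\end{proof}

\begin{theorem}[Existence]\label{th:exist}
Let Assumptions \ref{a1}--\ref{a4} hold and let $Cx_0\in\Omega(0,x_0)$. Then $(\mathcal S)$ has a solution on an interval $[0,T^*)$, $T^*>0$, with a locally integrable multiplier, such that either $T^*=+\infty$ or $\|x(t)\|\to+\infty$ as $t\uparrow T^*$. Moreover:
\begin{itemize}
\item[(i)] Under Assumption \ref{a4}(b), the solution is locally Lipschitz. If in addition, for each $T$, there is $\beta_T$ with $g(t,x,z)\le\beta_T(1+\|x\|+\|z\|)$ for $t\le T$, then $T^*=+\infty$.
\item[(ii)] If $K$ is $(\ell,L)$-Lipschitz with compact values and $q_L$ is positive on $\ker D$, then $T^*=+\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:key} to solutions $p_j$ of \eqref{reg} that start at $(0,x_0)$, and denote the limit by $p=(\hat t,\hat x)$. Take Borel representatives of $\tau$ and $\nu$, with $\tau>0$ everywhere. The function $\hat t$ is a locally Lipschitz increasing homeomorphism of $[0,+\infty)$ onto an interval $[0,T^*)$. Define
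\[
x=\hat x\circ\hat t^{-1},\qquad\mu=(\nu/\tau)\circ\hat t^{-1}.
\]
The change of variables formula for monotone absolutely continuous functions gives
\[
\int_0^{\hat t(s)}\|\mu\|=\int_0^s\|\nu\|\le s,\qquad
\int_0^{\hat t(s)}\big(f(\cdot,x)-B\mu\big)=\int_0^s\big(\tau f(p)-B\nu\big)=x(\hat t(s))-x_0.
\]
So $\mu$ is locally integrable, $x$ is locally absolutely continuous, and $\dot x=f(\cdot,x)-B\mu$. Since $\hat t$ maps null sets to null sets, the inclusion in \eqref{incl} holds almost everywhere.

Suppose that $T^*<+\infty$ and that $\hat x(s_k)\to\bar x$ for some $s_k\to+\infty$. Then $C\bar x\in\Omega(T^*,\bar x)$. Choose increasing indices $j_k$ with $\|p_{j_k}-p\|\le1/k$ on $[0,s_k+1]$. The curves $p_{j_k}(s_k+\cdot)$ solve \eqref{reg} and satisfy the hypotheses of Lemma \ref{lem:key}. Their time components converge to the constant $T^*$ on $[0,1]$, whereas the lemma says that the limit has positive derivative almost everywhere. This contradiction proves the alternative.

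(i) By \eqref{taubound}, $\|\mu(t)\|\le\kappa\big(1+\|f(t,x(t))\|+g(t,x(t),Cx(t))\big)$ almost everywhere, so $x$ is locally Lipschitz. If $g$ has linear growth and $T^*$ is finite, Gronwall's inequality bounds $x$ on $[0,T^*)$, which is impossible.

(ii) Suppose that $T^*<+\infty$. The letters $M_i$ denote constants on $[0,T^*)$. Every $y\in K(t,x)$ satisfies $\|y\|\le M_1+L\|x\|$. Let $\Pi$ be the orthogonal projector onto $\ker D$. Since $D\mu\in Cx-K(t,x)$ and $D$ is injective on $(\ker D)^\perp$, we have $\|\mu-\Pi\mu\|\le M_2(1+\|x\|)$. Put
\[
v(t)=\int_0^t\Pi\mu\in\ker D,\qquad w=x+Bv.
\]
Then $\dot w=f(\cdot,x)-B(\mu-\Pi\mu)$, so $\|\dot w\|\le M_3(1+\|x\|)$. Furthermore $Cx\in K(t,x)+\rge D$ and $v\perp\rge D$. Hence
\[
\la CBv,v\ra=\la Cw,v\ra-\la Cx,v\ra\le\|v\|\big(\|C\|\|w\|+M_1+L\|w\|+L\|Bv\|\big).
\]
As $q_L$ is positive on $\ker D$, it follows that $\|v\|\le M_4(1+\|w\|)$, and so $\|x\|\le M_5(1+\|w\|)$. Gronwall's inequality now bounds $w$, and therefore $x$, on $[0,T^*)$. This is again impossible.
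\end{proof}

The condition $Cx_0\in\Omega(0,x_0)$ holds at every admissible point. It cannot be weakened: a solution satisfies $Cx(t)\in\Omega(t,x(t))$ almost everywhere, and hence at $t=0$ by continuity. We next recover the theorem of \cite{Le}, where only $K\cap\rge C$ is assumed to be regular.

\begin{corollary}\label{cor:Le}
Let {\rm(A1)--(A4)} and Assumption \ref{a1} hold, and let $q_L$ be positive on $E\cap\rge C$. Then $(\mathcal S)$ has a locally Lipschitz solution on $[0,+\infty)$ for every admissible $x_0$. When $P=I$, the positivity condition is
\[
L<\inf\{\|C^T\nu\|:\ \nu\in E\cap\rge C,\ \|\nu\|=1\},
\]
and the right-hand side is at least $\sqrt{c_2}\ge c_2/\|C\|$.
\end{corollary}

\begin{proof}
Put $Y=\rge C$. By (A2), $Y^\perp=\ker C^T\subset\ker D^T=\ker D\subset E$. Thus both $D$ and $B$ vanish on $Y^\perp$.

We claim that $Y$ meets $\rint K(p)$. Otherwise, proper separation \cite[Theorem 11.3]{Ro} gives $\eta\in Y^\perp$ such that $\la\eta,\cdot\ra$ is non-positive and not identically zero on $K(p)$. The same is true on $\dom\Phi_p$, because $K(p)\subset\dom\Phi_p\subset K(p)+Y$. So $\la\eta,\cdot\ra$ is negative on $\rint\dom\Phi_p$, contrary to (A4). The claim gives $N_{K(p)\cap Y}(y)=N_{K(p)}(y)+Y^\perp$ for $y\in Y$ \cite[Corollary 23.8.1]{Ro}.

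Consider the reduced system with feedback space $Y$ and data $B|_Y$, $C$, $D|_Y$, $K\cap Y$. For $z\in Y$, its feedback set $\tilde\Phi_p(z)$ is the orthogonal projection of $\Phi_p(z)$ onto $Y$. Hence $B\tilde\Phi_p(z)=B\Phi_p(z)$, and the two systems have the same solutions and admissible points. By Remark \ref{rem:check}(i), the reduced system satisfies Assumptions \ref{a2} and \ref{a3}.

Let $z\in\dom\tilde\Phi_p$. By (A3) there is $\mu\in\Phi_p(z)\cap E^\perp$, and $\mu\in\tilde\Phi_p(z)$ since $E^\perp\subset Y$. For all $k\in K(p)\cap Y$,
\[
c_1\|\mu\|^2\le\la D\mu,\mu\ra\le\la\mu,z-k\ra.
\]
So Assumption \ref{a4}(b) holds with $g(p,z)=d(z,K(p)\cap Y)/c_1$, which has linear growth by (A1). Theorem \ref{th:exist}(i) applies.

If $P=I$, then $q_L(\nu)=\|C^T\nu\|(\|C^T\nu\|-L\|\nu\|)$ on $E$. The last assertion follows, because $\|C^T\nu\|\ge\sqrt{c_2}\|\nu\|$ on $Y$ and $\sqrt{c_2}\le\|C\|$.
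\end{proof}

For instance, let $B=C=\mathrm{diag}(1,\sigma)$ with $0<\sigma<1$. The bound of \cite{Le} is $\sigma^2$. Corollary \ref{cor:Le} gives $\sigma$ if $D=0$, and $1$ if $D=\mathrm{diag}(0,1)$.

When $D$ is symmetric, an energy estimate of the kind used for subdifferential flows \cite[Chapter III]{Br} replaces Assumption \ref{a4}.

\begin{theorem}[Global existence for symmetric feedthrough]\label{th:sym}
Let Assumption \ref{a1} hold and let $D$ be symmetric and positive semidefinite. Let $K$ be $(\ell,L)$-Lipschitz with recession cone $R$, and let $q_L$ be positive on $R^\circ\cap\ker D$. If $Cx_0\in K(0,x_0)+\rge D$, in particular if $x_0$ is admissible, then $(\mathcal S)$ has a solution on $[0,+\infty)$ with $\dot x,\lambda\in L^2_{\rm loc}([0,+\infty))$.
\end{theorem}

\begin{proof}
There are $c,\gamma>0$ such that
\begin{equation}\label{finsler}
q_L(\mu)+\gamma\la D\mu,\mu\ra\ge c\|\mu\|^2\qquad(\mu\in R^\circ).
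\end{equation}
Otherwise there would be unit vectors $\mu_k\in R^\circ$ with $q_L(\mu_k)+k\la D\mu_k,\mu_k\ra<1/k$. A cluster point would lie in $R^\circ\cap\ker D$ and satisfy $q_L\le0$.

Put $D_\eps=D+\eps I$ and
\[
\varphi_\eps(p,z)=\min_{y\in K(p)}\tfrac12\la D_\eps^{-1}(z-y),z-y\ra.
\]
By symmetry, the minimizer $y$ is characterized by $\mu:=D_\eps^{-1}(z-y)\in N_{K(p)}(y)$. Hence $\mu=\Phi_p^\eps(z)\in R^\circ$ and $\varphi_\eps(p,z)=\frac12\la D_\eps\mu,\mu\ra$. Given $(\tilde p,\tilde z)$, put $h=d_H(K(p),K(\tilde p))$. Using $\proj(y;K(\tilde p))$ as a competitor, we get
\begin{equation}\label{expand}
\varphi_\eps(\tilde p,\tilde z)\le\varphi_\eps(p,z)+\la\mu,\tilde z-z\ra+h\|\mu\|+\frac1{2\eps}(\|\tilde z-z\|+h)^2.
\end{equation}

By Lemma \ref{lem:cont}(a) and Peano's theorem, there is a non-extendable $C^1$ solution of
\[
\dot x_\eps=f(t,x_\eps)-B\mu_\eps,\qquad\mu_\eps=\Phi_{t,x_\eps}^\eps(Cx_\eps),\qquad x_\eps(0)=x_0.
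\]
Let $\psi(t)=\varphi_\eps(t,x_\eps(t),Cx_\eps(t))$. Inequality \eqref{expand}, used in both directions, shows that $\psi$ is locally Lipschitz. With \eqref{finsler}, it also gives, almost everywhere,
\begin{align*}
\dot\psi&\le\la\mu_\eps,C\dot x_\eps\ra+\|\mu_\eps\|(\ell+L\|\dot x_\eps\|)\\
&\le-q_L(\mu_\eps)+\|\mu_\eps\|\big(\ell+(\|C\|+L)\|f(t,x_\eps)\|\big)\\
&\le-c\|\mu_\eps\|^2+2\gamma\psi+\|\mu_\eps\|\big(\ell+(\|C\|+L)\|f(t,x_\eps)\|\big).
\end{align*}
Put $V=1+\psi+\|x_\eps\|^2$. By Assumption \ref{a1} and Young's inequality, for each $T$ there is $M_T$, independent of $\eps$, such that
\[
\dot V+\tfrac c2\|\mu_\eps\|^2\le M_TV\qquad\text{for a.e. }t\le T\text{ in the interval of existence}.
\]
Write $Cx_0=y_0+Dw$ with $y_0\in K(0,x_0)$. Then $\psi(0)\le\frac12\la D_\eps^{-1}Dw,Dw\ra\le\frac12\la Dw,w\ra$. By Gronwall's inequality, $x_\eps$ is defined on $[0,+\infty)$, and $(x_\eps,\mu_\eps)$ is bounded in $W^{1,2}(0,T)\times L^2(0,T)$ for every $T$, uniformly in $\eps$.

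Along a sequence $\eps\to0$, we therefore have $x_\eps\to x$ locally uniformly and $\mu_\eps\to\mu$ weakly in $L^2_{\rm loc}$, with $\dot x=f(\cdot,x)-B\mu$. Moreover $\mu_\eps\in\Phi_{t,x_\eps}(Cx_\eps-\eps\mu_\eps)$, and $Cx_\eps-\eps\mu_\eps\to Cx$ strongly in $L^2_{\rm loc}$. Lemma \ref{lem:closed} with $\tau_j=1$ gives \eqref{incl}.
\end{proof}

We now turn to the converse. Let $\mathcal K_L$ be the class of mappings $K$ that are $(\ell,L)$-Lipschitz for some $\ell$. We say that $(\mathcal S)$ is \emph{locally solvable} on a subclass of $\mathcal K_L$ if it has a solution on some interval $[0,T]$, $T>0$, for every $K$ in the subclass, every $f$ satisfying Assumption \ref{a1}, and every admissible $x_0$. It is \emph{globally solvable} if there is always a solution on $[0,+\infty)$.

\begin{theorem}[Exact criterion]\label{th:exact}
Let $B,C,D$ be arbitrary matrices and let $L\ge0$.
\begin{itemize}
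\item[(a)] $(\mathcal S)$ is locally solvable on the class of $K\in\mathcal K_L$ with solid values if and only if \eqref{H} holds.
\item[(b)] If $D$ is symmetric, $(\mathcal S)$ is globally solvable on $\mathcal K_L$ if and only if \eqref{H} holds.
\item[(c)] Let $D$ be positive semidefinite and let $R$ be a closed convex cone. Then $(\mathcal S)$ is locally solvable on the class of $K\in\mathcal K_L$ with solid values and recession cone $R$ if and only if $q_L$ is positive on $\Gamma_R$.
\item[(d)] If $D$ is positive semidefinite, $(\mathcal S)$ is globally solvable on the class of $K\in\mathcal K_L$ with solid compact values if and only if $q_L$ is positive on $\ker D$.
\end{itemize}
In each case, if the condition fails, there is a $K$ in the class for which $x_0=0$ is admissible and the problem with $f=0$ has no solution on any interval $[0,T]$, $T>0$.
\end{theorem}

\begin{proof}
Sufficiency in (a), (c) and (d) follows from Theorem \ref{th:exist} and Remark \ref{rem:check}. In (b) it follows from Theorem \ref{th:sym}. For necessity we take $f=0$ and $x_0=0$. In both constructions below $0\in K(0,0)$, so $x_0$ is admissible.

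Suppose first that $\la D\nu,\nu\ra=-\sigma<0$ for a unit vector $\nu$. Let $K(t,x)=\{y:\la\nu,y\ra\le-t\}$. Along a solution, $\mu=r\nu$ with $r=r(t)\ge0$. Put $\chi(t)=-t-\la\nu,Cx(t)\ra$. The constraint $Cx-D\mu\in K$ gives $0\le\sigma r\le\chi$. Therefore
\[
\dot\chi=-1+r\la CB\nu,\nu\ra\le-1+\|CB\|\chi/\sigma\quad\text{a.e.}
\]
Since $\chi(0)=0$, the function $\chi$ is negative for small $t>0$, a contradiction.

Now let $D$ be positive semidefinite, and let $\nu\in\Gamma_R$ be a unit vector with $q_L(\nu)\le0$. Put
\[
H=\{y:\la\nu,y\ra\le0\},\qquad K_0=(H\cap\ball)+R.
\]
The set $K_0$ is closed, convex and solid, with recession cone $R$. Since $\nu\in R^\circ$, we have $H\cap\ball\subset K_0\subset H$. Choose $e\in\R^n$ with $\|e\|\le L$ and $\la e,B\nu\ra=L\|B\nu\|$. The mapping
\[
K(t,x)=K_0+(\la e,x\ra-t)\nu
\]
is $(1,L)$-Lipschitz. Suppose that $x$ is a solution, and put $w(t)=Cx(t)-(\la e,x(t)\ra-t)\nu$. Then $w(0)=0$, so $\|w\|<1$ on some interval $[0,T]$. For almost every $t\in[0,T]$ we have $\mu\in N_{K_0}(y)$ with $y=w-D\mu$. As $\mu\in R^\circ$ and $D^T\nu\in R$,
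\begin{equation}\label{half}
\la\nu,w\ra=\la\nu,y\ra+\la D^T\nu,\mu\ra\le0.
\end{equation}
Thus $w\in K_0$. For $k\in K_0$ we have $\la\mu,k-w\ra=\la\mu,k-y\ra-\la D\mu,\mu\ra\le0$, so $\mu\in N_{K_0}(w)$. The sets $K_0$ and $H$ coincide near $w$, and hence $\mu=r\nu$ with $r\ge0$. It follows that
\[
\frac d{dt}\la\nu,w\ra=1-r\la CB\nu,\nu\ra+rL\|B\nu\|=1-r\,q_L(\nu)\ge1,
\]
which contradicts \eqref{half}. This proves necessity in (c), and in (d) by taking $R=\{0\}$.

Finally, every unit vector $\nu\in E$ belongs to $\Gamma_R$ for the half-space $R=\{y:\la\nu,y\ra\le0\}$. The two constructions together therefore prove necessity in (a) and (b).
\end{proof}

\begin{remark}
For $B=C=I$ and $D=0$, the theorem reduces to the known threshold $L<1$ \cite{KM}. In \cite{Le} the bound is written $L\le c_2/\|C\|$. It has to be read as it is used in the proof there, that is, as a strict inequality in coordinates with $P=I$. Indeed, take
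\[
D=0,\qquad C=(1\ \ 0),\qquad B=\begin{pmatrix}1\\1\end{pmatrix},\qquad P=\begin{pmatrix}2&-1\\-1&1\end{pmatrix}.
\]
Then $PB=C^T$ and $c_2/\|C\|=1$, but $q_L(1)=1-\sqrt2L$. For $L=1/\sqrt2$ the construction above gives a moving half-line that satisfies (A1)--(A5) and admits no solution.
\end{remark}

The following examples show the reach and the limits of these results.

\begin{example}[Unbounded multipliers]\label{ex:disc}
Let $B=C=I_2$, $D=\mathrm{diag}(0,1)$ and $K=\ball$. For $z=(z_1,2)$ with $0<z_1<1$, the only element of $\Phi(z)$ is
\[
\mu=(2-\omega)\,(z_1/\omega,\,1),\qquad\omega=\sqrt{1-z_1^2}.
\]
It does not lie in $\rge(D+D^T)$, and it is unbounded as $z_1\uparrow1$. So (A3) and the growth conditions of \cite{CIT,Le2} fail. For these matrices, Theorem \ref{th:sym} covers the disc and every other $K\in\mathcal K_L$ with $L<1$.
\end{example}

\begin{example}[Finite escape time]
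Let $n=1$, $m=2$, $f=0$, $K=\{y:y_2\ge y_1^2\}$, $D\mu=(-\mu_2,\mu_1)$, $Cx=(x,0)$ and $B\mu=-\mu_1$. Lemma \ref{lem:dom} gives $\Omega=\R^2$, so Assumptions \ref{a1}--\ref{a4} hold with $\Gamma=\{0\}$. For $x<0$, a multiplier has the form $\mu=r(2y_1,-1)$ with $r>0$ and $(x,0)=(y_1+r,\,y_1^2+2ry_1)$. Hence $r=-x$, $y_1=2x$ and $\dot x=-4x^2$. Thus $T^*$ can be finite in Theorem \ref{th:exist}.
\end{example}

\begin{example}[Non-symmetric $D$ and sets that are not solid]\label{ex:thin}
Identify $\R^2$ with $\mathbb C$, and let $n=2$, $m=4$, $f=0$ and $0<\theta<\pi/2$. Put
\[
Cx=(x,0),\qquad B=C^T,\qquad D(\mu_1,\mu_2)=(0,e^{i\theta}\mu_2).
\]
Here $E=\ker D=\mathbb C\times\{0\}$, and \eqref{H} holds for every $L<1$. Let $\omega=1-e^{i\theta}\cos\theta=-ie^{i\theta}\sin\theta$, and take
\[
K(t,x)=\big\{\big((1-\omega)x+(1-t)w,\ w\big):\ |w|\le1\big\},\qquad x_0=1/\omega.
\]
The mapping $K$ has compact values and is $(1,\cos\theta)$-Lipschitz. For $t<1$, the relation $\mu\in\Phi_{t,x}(Cx)$ is equivalent to
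\[
w=\frac{\omega x}{1-t},\qquad|w|\le1,\qquad\mu_2=-e^{-i\theta}w,\qquad(1-t)\mu_1+\mu_2=rw,
\]
where $r\ge0$, and $r=0$ if $|w|<1$. So $x_0$ is admissible, and every solution satisfies
\[
\dot x=\frac{i\sin\theta-r\omega}{(1-t)^2}\,x\qquad\text{for a.e. }t<1.
\]
On an interval where $|w|<1$, the modulus $|x|$ is constant and so $|w|$ is non-decreasing. Since $|w(0)|=1$, it follows that $|w|\equiv1$, that is, $|x(t)|=(1-t)/\sin\theta$. The imaginary part of $i\sin\theta-r\omega$ is at least $\sin\theta$, so $|\dot x(t)|\ge1/(1-t)$. Solutions therefore stay bounded for $t<1$, but none exists on $[0,1]$.

Consequently, one cannot simply delete Assumption \ref{a4} from Theorem \ref{th:exist}, symmetry from Theorem \ref{th:sym}, or solidity from Theorem \ref{th:exact}(d).
\end{example}

\section{Application to time-varying Lur'e systems with errors in data}\label{s4}

As in \cite[Section 4]{Le}, suppose that the matrices $A$ and $C$ of a linear system are known only through approximations $\bar A$ and $\bar C$. We ask whether
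\[
(\bar{\mathcal S})\qquad\dot x=\bar Ax+B\lambda,\qquad\lambda\in-N_{K(t)}(\bar Cx+D\lambda),\qquad x(0)=x_0
\]
is still solvable. Theorem \ref{th:exact} determines exactly which error levels are harmless.

\begin{corollary}\label{cor:err}
Let $D$ be positive semidefinite and $\sigma\ge0$. The following are equivalent.
\begin{itemize}
\item[(i)] $q_\sigma$ is positive on $\ker(D+D^T)$.
\item[(ii)] $(\bar{\mathcal S})$ has a local solution for every $\bar A$, every $\bar C$ with $\|\bar C-C\|\le\sigma$, every Lipschitz $K(\cdot)$ with solid closed convex values, and every $x_0$ admissible for $(\bar{\mathcal S})$.
\end{itemize}
If $D$ is symmetric and {\rm(i)} holds, there is a solution on $[0,+\infty)$, and the values of $K$ need not be solid.
\end{corollary}

\begin{proof}
For each $\nu$ we have
\[
\min_{\|\bar C-C\|\le\sigma}\la\bar CB\nu,\nu\ra=q_\sigma(\nu).
\]
When $B\nu\neq0$, the minimum is attained at $\bar C=C-\sigma\,\nu(B\nu)^T/(\|\nu\|\|B\nu\|)$. So (i) says that every triple $(B,\bar C,D)$ under consideration satisfies \eqref{H} with $L=0$. Apply Theorem \ref{th:exact}(a) and (b). The counterexamples there correspond to $\bar A=0$.
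\end{proof}

\begin{example}
Let $B=C=I_3$ and $D=\mathrm{diag}(0,0,1)$. If $PB=\bar C^T$ on $E$ for a symmetric $P$, then the upper left $2\times2$ block of $\bar C$ is symmetric. Arbitrarily small errors therefore destroy passivity. Nevertheless, Corollary \ref{cor:err} gives a global solution for every Lipschitz closed convex $K(\cdot)$ and every admissible $x_0$ whenever $\|\bar C-I_3\|<1$. The bound $1$ is optimal.
\end{example}

\section{Conclusions}\label{s5}

For Lipschitz moving sets and continuous $f$ with linear growth, condition \eqref{H} characterizes local solvability of $(\mathcal S)$ over solid sets. When $D$ is symmetric, it characterizes global solvability over all closed convex sets. Passivity and the range and qualification conditions of earlier work are not needed for existence in these two classes. For non-symmetric $D$ and sets that are not solid, Example \ref{ex:thin} shows that the threshold for global solvability can be strictly smaller, and its value is not determined here. Uniqueness and the convergence of time-stepping schemes under \eqref{H} have not been addressed.

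\begin{thebibliography}{99}

\bibitem{Br} {\sc H. Brezis}, {\em Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{BG} {\sc B. Brogliato, D. Goeleven}, {\em Existence, uniqueness of solutions and stability of nonsmooth multivalued Lur'e dynamical systems}, J. Convex Anal. 20 (2013), 881--900.

\bibitem{BT} {\sc B. Brogliato, A. Tanwani}, {\em Dynamical systems coupled with monotone set-valued operators: formalisms, applications, well-posedness, and stability}, SIAM Rev. 62 (2020), 3--129.

\bibitem{CIT} {\sc M. K. Camlibel, L. Iannelli, A. Tanwani}, {\em Convergence of proximal solutions for evolution inclusions with time-dependent maximal monotone operators}, Math. Program., doi:10.1007/s10107-021-01666-7; arXiv:1903.10803.

\bibitem{CS} {\sc M. K. Camlibel, J. M. Schumacher}, {\em Linear passive systems and maximal monotone mappings}, Math. Program. 157 (2016), 397--420.

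\bibitem{EM} {\sc M. A. Efendiev, A. Mielke}, {\em On the rate-independent limit of systems with dry friction and small viscosity}, J. Convex Anal. 13 (2006), 151--167.

\bibitem{KM} {\sc M. Kunze, M. D. P. Monteiro Marques}, {\em An introduction to Moreau's sweeping process}, in Impacts in Mechanical Systems (B. Brogliato, ed.), Springer, 2000, 1--60.

\bibitem{Le} {\sc B. K. Le}, {\em Lur'e dynamical systems with state-dependent set-valued feedback}, arXiv:1903.01807, 2019.

\bibitem{Le2} {\sc B. K. Le}, {\em Well-posedness and nonsmooth Lyapunov pairs for state-dependent maximal monotone differential inclusions}, Optimization 69 (2020), 1187--1217.

\bibitem{MM} {\sc M. D. P. Monteiro Marques}, {\em Differential Inclusions in Nonsmooth Mechanical Problems: Shocks and Dry Friction}, Birkh\"auser, 1993.

\bibitem{NV} {\sc D. Narv\'aez, E. Vilches}, {\em Moreau--Yosida regularization of degenerate state-dependent sweeping processes}, arXiv:2104.13959, 2021.

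\bibitem{Ro} {\sc R. T. Rockafellar}, {\em Convex Analysis}, Princeton University Press, 1970.

\bibitem{St} {\sc D. E. Stewart}, {\em Dynamics with Inequalities: Impacts and Hard Constraints}, SIAM, 2011.

\bibitem{TBP} {\sc A. Tanwani, B. Brogliato, C. Prieur}, {\em Well-posedness and output regulation for implicit time-varying evolution variational inequalities}, SIAM J. Control Optim. 56 (2018), 751--781.

\bibitem{To} {\sc A. A. Tolstonogov}, {\em Evolution inclusions with state-dependent maximal monotone operators}, Trudy Inst. Mat. Mekh. UrO RAN 30 (2024), no. 3, 241--254.

\end{thebibliography}
\end{document}
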